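# Sampling before the semantics are known: lower bounds for semantics-aware influence maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semantics-aware influence maximization (*SIM*) asks for $k$ seeds that maximize the expected total value of the activated users. The GRIS-SIM framework of Chen et al. solves it with reverse reachable (RR) sets, and its best sampling strategy depends on the user values. We determine how many RR sets are needed when sampling precedes the values and seeds must be chosen from the stored sets alone. We consider triggering networks with $n$ nodes, budgets $k\le n/c_0$ for a large constant $c_0$, ratio $1-\varepsilon$ with $\varepsilon\le0.4$, success probability $2/3$, and unrestricted computation. Serving $Q$ value functions chosen independently of the sample takes $\Theta(\varepsilon^{-2}n(\log(n/k)+\min\{\log Q,n\}/k))$ RR sets. Serving all value functions at once takes $\Theta(\varepsilon^{-2}n^2/k)$. Both lower bounds hold under independent cascade, and a greedy algorithm attains ratio $1-1/e-\varepsilon$ at both sizes. If a client who knows the network chooses the $Q$ functions adaptively, the number is $n\sqrt{\min\{Q,n/k\}}$, up to factors polynomial in $\log(nQ)/\varepsilon$. This last lower bound uses correlated triggering sets.

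*Keywords:* Influence maximization; User semantics; Sample complexity; Adaptive data analysis

## 1. Introduction

A social platform runs many campaigns on one network, and each campaign values the users differently. Chen et al. [3] model a campaign by a semantics function $\mathcal M:V\to[0,1]$. Among their valid sampling strategies, choosing roots in proportion to $\mathcal M$ minimizes their bound on the number of RR sets.

That strategy needs $\mathcal M$ before sampling starts. Query-processing methods reverse the order: they draw RR sets offline and reuse them as campaigns arrive [15,22]. For example, a retailer may first target one district, inspect the proposed seeds, and then revise its audience. Of the three strategies in [3], only the uniform strategy $ST_1$ chooses roots without consulting $\mathcal M$. For $Q$ campaigns, its worst-case guarantee calls for

$$O\big(\varepsilon^{-2}n\,(k\log(n/k)+\log Q)\big)\tag{1}$$

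RR sets. We ask how far (1) can be lowered by any choice of roots and any selection rule. Three difficulties arise.

- **Uneven values:** A few users may carry most of the value, and the sampler does not know which.
- **Rare activations:** An audience can be assembled from users whose influencers seldom appear in the sample.
- **Feedback:** A campaign that depends on earlier answers also depends on the sample, so (1) no longer applies.

Our contributions are as follows. They concern schemes that select seeds from stored RR sets alone, with $k\le n/c_0$, ratio $1-\varepsilon\ge0.6$, and unrestricted computation.

- For $Q$ campaigns fixed independently of the sample, we determine the optimal sample size up to constants (Theorems 1 and 3). For $Q\le2^n$, it is smaller than (1) by a factor of order $k$.
- We show that a sample serving every campaign at once has optimal size $\Theta(\varepsilon^{-2}n^2/k)$ (Theorems 1 and 3).
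- For $Q$ adaptive campaigns in general triggering networks, we prove a lower bound of $\Omega(n\sqrt{\min\{Q,n/k\}})$. An exponential-time scheme matches it up to factors polynomial in $\log(nQ)/\varepsilon$ (Theorems 2 and 4).

For constant $k$ and $\varepsilon$ and for $Q=n$, the fixed, adaptive and universal requirements thus cost $n$, $n^{3/2}$ and $n^2$ RR sets, up to logarithms. Since $0.6<1-1/e-0.03$, the lower bounds at $\varepsilon=0.4$ also apply to the ratio $1-1/e-\varepsilon'$ of [3] whenever $\varepsilon'\le0.03$.

Section 2 discusses earlier work and Section 3 defines the problem. Sections 4 and 5 prove the upper and lower bounds. Section 6 concludes.

## 2. Related work

The relevant studies fall into three groups: (1) sampling for one objective; (2) sampling for several objectives; and (3) adaptive reuse of data.

Kempe et al. [14] introduced the triggering model. Borgs et al. [2] introduced reverse influence sampling, and Tang et al. [21] gave the martingale analysis that [3] extends. Seddighin [19] and Zhang [23] recently removed the factor $k$ from the running time. Sadeh et al. [18] bounded the number of full simulations needed, and Liu et al. [16] studied private seeding from influence samples. These works treat a single objective. We borrow from [23] the reservation of $O(\varepsilon k)$ random seeds to dispose of large RR sets, which builds on the sentinel sets of [10].

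Li et al. [15] and Wang et al. [22] store RR sets for keyword and location queries, and Chen et al. [3] reduce the sample size of the latter method. These are the closest works on our question. They give sufficient sizes for particular families of queries, whereas we give necessary and sufficient sizes for arbitrary semantics. Cohen [4] studies shared samples for estimating several weighted sums.

Dwork et al. [8] and Bassily et al. [1] showed that differential privacy prevents overfitting under adaptive queries. Hardt and Ullman [12] and Steinke and Ullman [20] proved lower bounds using fingerprinting codes and one-time pads, and related attacks are known for cardinality sketches [6]. Our adaptive lower bound adapts the method of [20] to a scheme that chooses its own roots and reveals only a seed set. Our universal lower bound is a reconstruction argument in the spirit of Dinur and Nissim [7].

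Our adaptive upper bound needs relative error, because a campaign may involve a tiny fraction of the sample. It uses private multiplicative weights [11], individual charging [5,13], and the peeling idea of Ghazi et al. [9]. The mechanism of [9] receives its queries in advance, so we prove the online variant that we need.

## 3. Preliminaries

### 3.1. Problem definition

In a triggering network on $V$, with $|V|=n$, each node independently draws a random subset of its in-neighbors, called its triggering set. The edges from this subset to the node are live. Independent cascade (IC) is the case in which all edges are live independently. The RR set $R_v$ consists of the nodes with a live path to the root $v$, including $v$ itself. Any node may be a seed. Table 1 lists the notation.

**Table 1.** Notation.

| Notation | Description |
|---|---|
| $p_v(S)$, $q_v(S)$ | $\Pr[R_v\cap S\ne\emptyset]$ and $1-p_v(S)$ |
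| $I(S)$ | Expected influence $\sum_v\mathcal M(v)p_v(S)$ |
| $OPT$ | Maximum of $I$ over sets of at most $k$ nodes |
| $Q$ | Number of semantics functions (queries) |

**Definition 1 (RR scheme).** A scheme of size $\theta$ knows $V,k,\varepsilon,Q$ and works in two phases.

1. It chooses at most $\theta$ roots and receives an independent RR set for each. A root may depend on earlier RR sets and on random coins.
2. It receives queries $\mathcal M:V\to[0,1]$ one at a time and answers each with at most $k$ nodes. It may use the stored roots and sets, earlier queries, and its coins.

An answer $S$ is *valid* if $I(S)\ge(1-\varepsilon)OPT$.

**Problem Statement.** Find the least size of a scheme for which, on every triggering network, all answers are valid with probability at least $2/3$. We consider three workloads.

- *Fixed*, with least size $\theta_{\rm fix}(Q)$: any list of $Q$ queries chosen independently of the sample and coins.
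- *Adaptive*, with least size $\theta_{\rm ada}(Q)$: $Q$ queries chosen by a client who knows the network and sees the earlier answers.
- *Universal*, with least size $\theta_{\rm all}$: after sampling, the scheme commits to an answer for every $\mathcal M$.

Throughout, $0<\varepsilon\le0.4$ and $1\le k\le n/c_0$, where $c_0$ is a sufficiently large absolute constant. We do not optimize constants.

### 3.2. Reverse influence sampling review

Theorem 2 of [3], applied to $ST_1$, guarantees ratio $1-1/e-\varepsilon$ with probability $1-\delta$ from $O(n(k\log(n/k)+\log(1/\delta))/(\varepsilon^2OPT))$ RR sets. After scaling so that $\max\mathcal M=1$, the worst case is $OPT=\Theta(1)$. Taking $\delta=1/(3Q)$ gives (1).

The function $I$ is monotone and submodular. We use two simple facts.

**(F1)** The $k$ largest values of $\mathcal M$ sum to at most $OPT$. Hence the $i$-th largest is at most $OPT/i$ for $i\le k$.

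**(F2)** Any set $H$ of at most $k$ nodes extends to a $k$-set of influence at least $(1-|H|/k)OPT$. Indeed, add the best $k-|H|$ nodes of an optimal set.

**Lemma 1.** *If $Y$ is a sum of independent $[0,w]$-valued variables and has mean $m$, then $\Pr[(\sqrt Y-\sqrt m)^2>wx]\le2e^{-x}$.*

**Proof.** Scale to $w=1$. The Chernoff exponent for the tail beyond $a$ is $a\ln(a/m)-a+m$. It is at least $(\sqrt a-\sqrt m)^2$, because $\ln\sqrt{a/m}\ge1-\sqrt{m/a}$. □

## 4. Semantics-oblivious sampling framework

### 4.1. Overview

Our schemes treat all roots alike. When a query arrives, they put its $\lfloor\eta k\rfloor$ most valuable nodes into the answer, where $\eta=\Theta(\varepsilon)$. Call this set $H$. By (F1),

$$\mathcal M(v)\le OPT/(\eta k)\qquad(v\notin H).\tag{2}$$

Section 4.2 treats fixed and universal workloads. Section 4.3 develops a selection rule that withstands feedback, and Section 4.4 applies it.

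### 4.2. Node selection for fixed and universal workloads

Let $\eta=\varepsilon/17$.

> **Algorithm 1.**
>
> 1. Draw $t$ RR sets for each root. Let $\hat p_v,\hat q_v,\hat I$ be the empirical versions of $p_v,q_v,I$.
> 2. Given $\mathcal M$, extend $H$ to a $k$-set, either by maximizing $\hat I$ exactly or by adding nodes greedily for $\hat I$.

The idea of the analysis is that a valuable node cannot remain poorly covered, since it would then be an attractive seed itself. Its contribution therefore has small variance.

Let $K\supseteq H$ be the $k$ most valuable nodes. Write $L(S)=\sum_{v\notin K}\mathcal M(v)p_v(S)$, and let $\hat L$ be its empirical version. The sample is *good* for $\mathcal M$ if every $S$ with $|S|\le k$ satisfies

$$\sum_{v\in K}\Big(\sqrt{\hat q_v(S)}-\sqrt{q_v(S)}\Big)^2\le\eta^2k,\qquad\Big(\sqrt{\hat L(S)}-\sqrt{L(S)}\Big)^2\le\eta^2OPT.\tag{3}$$

**Lemma 2.** *Let $C$ be a large absolute constant. If $\eta^2kt\ge C(k\ln(en/k)+\ln(1/\delta))$, the sample is good for any given $\mathcal M$ with probability at least $1-\delta$. If $\eta^2kt\ge Cn$, it is good for all $\mathcal M$ at once with probability at least $2/3$.*

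**Proof.** Fix $S$. The variables $Z_v=t(\sqrt{\hat q_v}-\sqrt{q_v})^2$ are independent, and Lemma 1 gives $\mathbb E e^{Z_v/2}\le3$. So the first inequality in (3) fails with probability at most $3^ke^{-\eta^2kt/2}$.

By (F1), $\hat L(S)$ is a sum of independent terms in $[0,OPT/(kt)]$. So the second inequality fails with probability at most $2e^{-\eta^2kt}$. A union bound over at most $(en/k)^k$ sets proves the first claim.

For the second claim, apply the same moment bound to all of $V$. Except with probability $2\cdot6^ne^{-\eta^2kt/2}$, every $S\subseteq V$ satisfies

$$\sum_{v\in V}(\sqrt{\hat q_v}-\sqrt{q_v})^2\le\eta^2k,\qquad\sum_{v\in V}(\sqrt{\hat p_v}-\sqrt{p_v})^2\le\eta^2k.$$

The first part of (3) then holds for every $\mathcal M$. For the second part, the Euclidean triangle inequality and (F1) give

$$(\sqrt{\hat L}-\sqrt L)^2\le\sum_{v\notin K}\mathcal M(v)(\sqrt{\hat p_v}-\sqrt{p_v})^2\le\eta^2OPT.\qquad\square$$

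Call a $k$-set $S\supseteq H$ *saturated* if $\mathcal M(v)\min\{q_v(S),\hat q_v(S)\}\le4OPT/k$ for all $v$.

**Lemma 3.** *If the sample is good and $S$ is saturated, then $|\hat I(S)-I(S)|\le8\eta\,OPT$.*

**Proof.** Put $r_v=\min\{q_v,\hat q_v\}$ and $d_v=|\sqrt{\hat q_v}-\sqrt{q_v}|$, so that $|\hat q_v-q_v|=2\sqrt{r_v}d_v+d_v^2$. Nodes of $H$ contribute no error. Saturation and (F1) give $\sum_{v\in K}\mathcal M(v)^2r_v\le4OPT^2/k$. By Cauchy–Schwarz, (2) and (3), the error on $K\setminus H$ is at most

$$2\sqrt{4OPT^2/k}\,\sqrt{\eta^2k}+\frac{OPT}{\eta k}\,\eta^2k=5\eta\,OPT.$$

The error outside $K$ is at most $(2\eta+\eta^2)OPT$ by (3). □

**Theorem 1.** *Algorithm 1 with exact maximization shows that*

$$\theta_{\rm fix}(Q)=O\Big(\frac n{\varepsilon^2}\Big(\log\frac nk+\frac{\min\{\log Q,n\}}k\Big)\Big),\qquad\theta_{\rm all}=O\Big(\frac{n^2}{k\varepsilon^2}\Big).$$

*Its greedy version attains ratio $1-1/e-\varepsilon$ at the same sizes.*

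**Proof.** By Lemma 2, with $\delta=1/(3Q)$ in its first part, we may assume that the sample is good for every query. Then $\hat I(S)\le OPT+(1+\eta)^2OPT\le3OPT$ whenever $|S|\le k$.

At the output $S$, every node has empirical marginal gain at most $\hat I(S)/(k-|H|)\le4OPT/k$. For greedy selection, this holds because successive gains do not increase. For exact maximization, submodularity gives a node of $S\setminus H$ whose removal loses at most $\hat I(S)/(k-|H|)$, and a larger gain would yield an improving swap.

Adding $v$ gains at least $\mathcal M(v)\hat q_v(S)$, so $S$ is saturated. The swap argument applied to $I$ shows that the best $k$-set $S^\circ\supseteq H$ for $I$ is also saturated. By (F2), $I(S^\circ)\ge(1-\eta)OPT$.

Finally, $\hat I(S)\ge\rho\hat I(S^\circ)$, with $\rho=1$ for exact maximization and $\rho=1-1/e$ for greedy selection [17]. Two applications of Lemma 3 give $I(S)\ge(\rho-17\eta)OPT$. □

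### 4.3. Stable selection

In this subsection, $X$ is a finite set, $\theta\ge2$ is an integer, $0<\eta\le0.1$ and $0<\delta<1$. A dataset is a vector $D\in\mathbb N^X$ of multiplicities, with total size $|D|$. For $f:X\to[0,1]$ and a vector $y$, write $f(y)=\sum_xf(x)y(x)$.

A randomized map $A$ is *$(\eta,\delta)$-private* if $\mathbb E\phi(A(D))\le e^\eta\,\mathbb E\phi(A(D'))+\delta$ for every $[0,1]$-valued $\phi$ and all $D,D'$ that differ by adding or removing one point. We first prove a Poisson form of the transfer principle of [1,8].

**Lemma 4.** *Let the $D(x)$ be independent Poisson variables with means $\mu(x)$ summing to $\theta$. Let $f=A(D)$ be a $[0,1]$-valued function, where $A$ is $(\eta,\delta)$-private. For each integer $j\ge1$, each of the events*

$$E_j=\{f(D)\ge e^{2\eta}f(\mu)+j\},\qquad F_j=\{f(D)\le e^{-2\eta}f(\mu)-j\}$$

*has probability at most $\theta(e^{-\eta j}+j\delta)$.*

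**Proof.** We use the Poisson identity $\mathbb E[D(x)\psi(D)]=\mu(x)\mathbb E\psi(D+x)$, together with $f(D)\le f(D+x)\le f(D)+1$ for each fixed $f$.

Let $u_j=\mathbb E[f(D)\mathbf 1_{E_j}]$. Applying the identity and then privacy gives

$$u_j\le e^\eta\,\mathbb E[f(\mu)\mathbf 1_{E_{j-1}}]+\delta\theta\le e^{-\eta}u_{j-1}+\delta\theta.$$

Let $w_j=\mathbb E[f(\mu)\mathbf 1_{F_j}]$. Applying privacy and then the identity gives

$$w_j\le e^\eta\,\mathbb E[f(D)\mathbf 1_{F_{j-1}}]+\delta\theta\le e^{-\eta}w_{j-1}+\delta\theta.$$

The claim follows because $u_0,w_0\le\theta$, while $f(D)\ge1$ on $E_j$ and $f(\mu)\ge1$ on $F_j$. □

A *test* consists of a function $g:X\to[0,1]$, a sign and a threshold $z$. It reports a *hit* if $\pm g(D)+\xi\ge z$, where $\xi$ is fresh noise with $\Pr[\xi\ge u]=1/(1+e^{u/b})$. The *charge* of $x$ is the sum of $g(x)$ over the tests that hit. The next lemma is a form of individual charging [5,13].

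**Lemma 5.** *Suppose that at most $T$ tests are made, each chosen from earlier outcomes, and that no charge can exceed $h\ge1$. Let $\lambda=\eta^{-1}\ln(2/\delta)$ and $b=4\lambda\sqrt h$. Then the sequence of outcomes is $(\eta,\delta)$-private. With probability at least $0.99$, all noises have magnitude at most $B=b\ln(200T)$.*

**Proof.** Let $D,D'$ differ at $x$. Consider one test, with hit indicator $Y$ and hit probability $p$ under $D$. Passing to $D'$ shifts the log-odds by some $a$ with $|a|=g(x)/b$. The likelihood ratio of the outcome is therefore $r=(1-p+pe^a)e^{-aY}$.

Put $u=\lambda a$, so $|u|\le1/4$. Using $\lambda(e^a-1)\le e^u-1$, we get under $D$

$$\mathbb E\big[r^\lambda e^{-3u^2Y}\big]\le\exp\big(p(e^u+e^{-u-3u^2}-2)\big)\le1.$$

The last step holds because $e^u+e^{-u}\le2+2u^2$ and $e^{-u}(1-e^{-3u^2})\ge2u^2$ for $|u|\le1/4$.

Over all tests, $\sum3u^2Y\le3\lambda^2h/b^2<\ln2$. Hence the product of the likelihood ratios has $\lambda$-th moment at most 2. It exceeds $e^\eta$ with probability at most $2e^{-\lambda\eta}=\delta$, which implies privacy. The noise bound is a union bound. □

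**Lemma 6.** *Let $\Gamma=\ln(2\theta|X|)$. In each of $Q$ rounds, a client adaptively presents a menu of at most $W$ functions $X\to[0,1]$. There is an $(\eta,\delta)$-private rule such that, if $|D|\le2\theta$, then with probability at least $0.99$ it selects from every menu a function $f$ with*

$$f(D)\ge(1-4\eta)\max_{f'\text{ in the menu}}f'(D)-\alpha,$$

*where $\alpha=O\big(\sqrt{\min\{Q,\Gamma\}}\;\eta^{-2}\ln^{3/2}(2\theta)\,\ln(2/\delta)\,\ln(QW\theta\Gamma/\eta)\big)$.*

**Proof.** Both rules below access $D$ only through tests, so privacy follows from Lemma 5. For accuracy, assume that all noises have magnitude at most $B$.

*Case $Q\le\Gamma$.* For $z=2\theta,2\theta-1,\dots,0$, test $f(D)+\xi\ge z$ for each menu function. Select the first function that hits, or any function if none does. We may take $h=Q$ and $T=QW(2\theta+1)$. The selected value is within $2B+1$ of the maximum.

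*Case $Q>\Gamma$.* Let $\Lambda=\lfloor\log_22\theta\rfloor+1$ and $h_0=8\Gamma/\eta^2$. Each $x\in X$ has a level and a counter, both initially 0, and a weight $y(x)$, initially $1/|X|$. This state persists throughout.

To estimate a function $f$, scan the levels $0,\dots,\Lambda-1$. At each level, let $g$ equal $f$ on that level and 0 elsewhere, and make the two tests

$$g(D)-(1+2\eta)g(y)+\xi\ge B+1,\qquad(1-2\eta)g(y)-g(D)+\xi\ge B+1.$$

At a hit, proceed as follows.

1. Multiply $y$ pointwise by $e^{\eta g}$ for the first test, or by $e^{-\eta g}$ for the second.
2. Add $g(x)$ to the counter of each $x$.
3. Move each point whose counter is at least $h_0$ up one level, and reset its counter and weight. A point reaching level $\Lambda$ gets weight 0.
4. Restart the scan.

A scan without a hit returns the estimate $f(y)$. The rule estimates each menu function in turn and selects one with the largest estimate. It stops testing after $T=2\Lambda(QW+U)$ tests, where $U=\lceil2\eta^{-2}(4\theta\Gamma+\Lambda)\rceil$. No charge exceeds $h=\Lambda(h_0+1)$.

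Give $x$ the nonnegative potential $D(x)\ln(D(x)/y(x))-D(x)+y(x)$. A hit of the first kind implies $g(D)\ge(1+2\eta)g(y)+1$, and Step 1 changes the potential by at most $-\eta g(D)+(\eta+\eta^2)g(y)$. A hit of the second kind implies $(1-2\eta)g(y)\ge g(D)+1$, and the change is at most $\eta g(D)-(\eta-\eta^2)g(y)$. In both cases, the potential of that level falls by at least $\frac12\eta^2\max\{g(D),1\}$.

Let $m_i$ count the points of $D$, with multiplicity, that ever enter level $i$. All points entering that level bring total potential at most $m_i\Gamma+1$, and departures cannot raise its potential. Therefore

$$h_0m_{i+1}\le\sum_{\text{hits at level }i}\max\{g(D),1\}\le2\eta^{-2}(m_i\Gamma+1).$$

This gives $m_{i+1}\le m_i/2$ when $m_i\ge1$, and the same is trivial when $m_i=0$. So no point of $D$ reaches level $\Lambda$. There are also at most $U$ hits, so $T$ tests suffice.

Summing over the levels of a scan without a hit gives $|f(D)-f(y)|\le2\eta f(y)+\Lambda(2B+1)$. Selecting the largest estimate therefore satisfies the lemma with $\alpha=2\Lambda(2B+1)$. □

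### 4.4. Node selection for adaptive workloads

**Theorem 2.** $\theta_{\rm ada}(Q)\le n\sqrt{\min\{Q,n/k\}}\cdot(\log(nQ)/\varepsilon)^{O(1)}$.

**Proof.** Let $\eta=\varepsilon/12$ and $\theta=nt$, with the integer $t$ chosen below. Draw a Poisson number of uniformly rooted RR sets, with mean $\theta$. The scheme gives up if that number exceeds $2\theta$, which has probability at most $1/\theta$. We analyze the process without this cutoff and add $1/\theta$ to the failure probability.

*Large RR sets.* Let $Z$ be the set obtained from $\lfloor\eta k\rfloor$ independent uniform draws of nodes. Put $d=\frac{2n}{\eta k}\ln(20n/\eta)$, and replace every RR set with more than $d$ nodes by $V$. Let $I'$ be the influence function after this replacement.

If $\eta k<1$, nothing is replaced. Otherwise $\lfloor\eta k\rfloor\ge\eta k/2$, so a set with more than $d$ nodes misses $Z$ with probability at most $\eta/(20n)$. By Markov's inequality, with probability at least $0.95$ over $Z$,

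$$\sum_v\Pr\big[|R_v|>d,\ R_v\cap Z=\emptyset\big]\le\eta.$$

Fix such a $Z$. Since $\max\mathcal M\le OPT$, every query and every nonempty $S\supseteq Z$ satisfy

$$I(S)\le I'(S)\le I(S)+\eta\,OPT.\tag{4}$$

The stored pairs $(v,R)$ form a Poisson dataset $D$, whose mean we call $\mu$. Its domain has $\Gamma=O(d\log n+\log\theta)$.

*Selection.* Given $\mathcal M$, let $w=\max_{v\notin H}\mathcal M(v)$. If $w=0$, return $H$. Otherwise apply Lemma 6 to the menu

$$f_S(v,R)=\frac{\mathcal M(v)}w\,\mathbf 1[v\notin H,\ R\cap S\ne\emptyset],\qquad S\supseteq H\cup Z,\ |S|=k,$$

and return the selected set. Note that $I'(S)=\sum_{v\in H}\mathcal M(v)+(w/t)f_S(\mu)$.

Take $j=\lceil\eta^{-1}\ln(200\theta)\rceil$ and $\delta=1/(200\theta j)$. As $\ln W\le k\ln n$, we have

$$\alpha+2j\le k\sqrt{\min\{Q,n/k\}}\,(\log(nQt)/\eta)^{O(1)}.$$

Hence some $t=\sqrt{\min\{Q,n/k\}}\,(\log(nQ)/\eta)^{O(1)}$ satisfies $\alpha+2j\le\eta^2kt$.

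*Accuracy.* In a given round, let $f$ be the selected function and let $f^*$ be the menu function with the largest value at $\mu$. Call the round bad if $f(\mu)<(1-8\eta)f^*(\mu)-\alpha-2j$.

Consider $f$ and $f^*$ in the first bad round, taking both to be zero if there is none. Once the client's coins are fixed, they depend on $D$ only through the private outcomes. So Lemma 4 applies to each, with failure probability at most $0.01$. Together with Lemma 6, except with probability $0.03+1/\theta$,

$$f(\mu)\ge e^{-2\eta}\big((1-4\eta)(e^{-2\eta}f^*(\mu)-j)-\alpha-j\big)\ge(1-8\eta)f^*(\mu)-\alpha-2j.$$

In that event no round is bad. By (2), $(w/t)(\alpha+2j)\le\eta\,OPT$. By (F2), some menu set has influence at least $(1-2\eta)OPT$. With (4), every answer has influence at least $(1-12\eta)OPT$. The total failure probability is below $1/3$. □

## 5. Lower bounds

### 5.1. Settings and methodology

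Every network in this section has edges only from *sources* to *targets*, and unused nodes are isolated. The graph may be disclosed to the scheme as the complete bipartite graph. Only the activation probabilities, some of which are zero, are hidden. We use the following standard form of Fano's inequality.

**Lemma 7.** *Let the network be determined by independent random parameters $x_1,\dots,x_J$. Suppose that:*

1. *for every root $v$, the law of $R_v$ always has Kullback–Leibler divergence at most $\kappa$ from a reference law that does not depend on the parameters;*
2. *for each $j$, the sample and coins of a scheme of size $\theta$ determine a set $A_j$ that always has prior probability at most $\pi$ and contains $x_j$ with probability at least $2/3$.*

*Then $\theta\kappa\ge J\big(\frac23\ln(1/\pi)-\ln2\big)$.*

**Proof.** Given the coins and earlier RR sets, the next root is determined, and its RR set carries at most $\kappa$ nats about the parameters. By the chain rule, the total mutual information is at most $\theta\kappa$. By independence, it is at least the sum of the informations about the individual $x_j$.

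The event $x_j\in A_j$ has probability at least $2/3$ under the joint law and at most $\pi$ under the product of the marginals. Data processing therefore bounds each summand below by $\frac23\ln(1/\pi)-\ln2$. □

### 5.2. Fixed and universal workloads

**Proposition 1.** *Even under IC, $\theta_{\rm fix}(1)=\Omega(\varepsilon^{-2}n\log(n/k))$.*

**Proof.** Take $k$ pools of $d=\lfloor n/(2k)\rfloor$ sources. Take $J=\lfloor n/(20k)\rfloor$ blocks, each consisting of $k$ groups of 10 targets. Group $i$ of block $j$ has a hidden source, chosen uniformly and independently from pool $i$. That source activates each target of the group with probability $1/2$. Every other source of pool $i$ does so with probability $1/2-\varepsilon$. Let $x_j$ list the $k$ hidden sources of block $j$.

Let the query be the indicator of block $j$. A source in $x_j$ has influence 5, and any other node has influence at most $5-10\varepsilon$. Since $OPT\ge5k$, subadditivity shows that a valid answer contains at least $k/2$ sources of $x_j$.

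Let $A_j$ be the set of values of $x_j$ for which the scheme's answer has this property. If a fixed answer has $k_i$ nodes in pool $i$, the number $F$ of hidden sources in it satisfies $\mathbb E\,d^F\le\prod_i(1+k_i)\le e^k$. So we may take $\pi=e^kd^{-k/2}$.

With the network without hidden sources as reference, $\kappa=-\frac12\ln(1-4\varepsilon^2)\le6\varepsilon^2$. Lemma 7 gives $\theta\ge Jk\ln d/(36\varepsilon^2)$ once $\ln d\ge9$. □

**Proposition 2.** *Let $r=\min\{\lfloor\log_2Q\rfloor,\lfloor n/2\rfloor\}$, and suppose $r\ge100k$. Even under IC, $\theta_{\rm fix}(Q)=\Omega(nr/(k\varepsilon^2))$.*

**Proof.** Take $k$ sources of each type $\sigma\in\{\pm1\}$, and $J=\lfloor n/(2r)\rfloor$ blocks of $r$ targets. Each target $v$ has an independent uniform sign $x(v)$. With $\beta=10/r$, a source of type $\sigma$ activates $v$ with probability

$$1-e^{-\beta(1+2\varepsilon\sigma x(v))}.$$

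For block $j$, query the indicators of all its subsets. Let $A_j$ be the set of sign vectors on that block for which all these answers are valid. We claim that $A_j$ has Hamming diameter less than $r/4$.

Otherwise there are $x,x'\in A_j$ and a set $P$ of $m\ge r/8$ targets on which $x=1$ and $x'=-1$. Suppose that the answer for $P$ contains $a$ sources. An unseeded target in $P$ is missed under $x$ and $x'$ with probabilities whose product is $e^{-2\beta a}$. Their average is thus at least $e^{-\beta a}$. So the average influence of the answer in the two networks is at most

$$k-a+m(1-e^{-\beta a})\le m(1-e^{-\beta k}).$$

The inequality holds because $\beta k\le0.1$, so that $m\beta e^{-\beta k}>1$.

In each network, the $k$ sources of the better type give

$$OPT\ge m(1-e^{-\beta k(1+2\varepsilon)})\ge(1+1.8\varepsilon)\,m(1-e^{-\beta k}).$$

Here we used $1-e^{-2\varepsilon\beta k}\ge2\varepsilon(1-e^{-\beta k})$ and $e^{-\beta k}\ge0.9$. Since $(1-\varepsilon)(1+1.8\varepsilon)>1$ for $0<\varepsilon\le0.4$, the answer is invalid in one of the networks. This proves the claim, and Hoeffding's inequality gives $\pi=e^{-r/8}$.

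An edge can be viewed as live when a Poisson variable of mean $\beta(1\pm2\varepsilon)$ is positive. The divergence of this variable from a Poisson variable of mean $\beta$ is at most $4\varepsilon^2\beta$. We may thus take $\kappa=8k\varepsilon^2\beta=80k\varepsilon^2/r$. Lemma 7 gives $\theta\kappa\ge J(r/12-\ln2)=\Omega(n)$. □

**Theorem 3.** *Both for general triggering networks and for IC networks,*

$$\theta_{\rm fix}(Q)=\Theta\Big(\frac n{\varepsilon^2}\Big(\log\frac nk+\frac{\min\{\log Q,n\}}k\Big)\Big),\qquad\theta_{\rm all}=\Theta\Big(\frac{n^2}{k\varepsilon^2}\Big).$$

**Proof.** Combine Theorem 1 with Propositions 1 and 2. If $r<100k$, then $\log Q=O(k)$ and Proposition 1 suffices. Finally, $\theta_{\rm all}\ge\theta_{\rm fix}(2^n)$. □

### 5.3. Adaptive workloads

In the next construction, a small sample says nothing about most targets. The client uses the answers to identify the few targets that the scheme has learned about, and removes them from later campaigns. The scoring method follows [20].

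**Theorem 4.** *For general triggering networks, $\theta_{\rm ada}(Q)=\Omega\big(n\sqrt{\min\{Q,n/k\}}\big)$.*

**Proof.** Let $N=\lfloor n/(3k)\rfloor$, $\ell=\min\{Q,N\}$, $\beta=4/N$ and $\gamma=10^{-5}$. Proposition 1 covers the case $\ell<100$. Assume that $\ell\ge100$ and that a scheme of size $\theta\le cn\sqrt\ell$ attains ratio $0.6$, where $c$ is a small constant.

*The network.* There are $k$ groups. Group $g$ has $N$ targets and $2\ell$ sources $u_{g,j}^\pm$, $j\le\ell$. Each target $v$ has independent uniform signs $s_{1,v},\dots,s_{\ell,v}$, called its pad. For $v$ in group $g$, the triggering set is

$$C_v=\{u_{g,j}^{\,s_{j,v}}:j\le\ell\}$$

with probability $\beta$, and is empty otherwise.

A target $v$ is *exposed* if some stored RR set rooted at $v$ differs from $\{v\}$. The set $\mathcal E$ of exposed targets satisfies

$$\mathbb E|\mathcal E|\le\beta\theta\le24ck\sqrt\ell.\tag{5}$$

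The sample determines the pads of exposed targets. Given the sample and the scheme's coins, all other pads remain independent and uniform.

*The client.* Initially all targets are eligible and have score 0. Round $j=1,\dots,\ell$ proceeds as follows, with fresh randomness.

1. Mark each group as a *probe* independently with probability $\gamma$. Draw $p_g$ uniformly from $[-0.9,0.9]$ for a probe, and uniformly from $\{\pm0.9\}$ otherwise.
2. Draw independent signs $c_v$ with mean $p_g$ for all targets of group $g$.
3. Query the indicator of the eligible targets with $c_v=s_{j,v}$, and receive the answer $S_j$.
4. Put $a_g=\mathbf 1[u^+_{g,j}\in S_j]-\mathbf 1[u^-_{g,j}\in S_j]$ and $Y_j=\sum_{g\text{ not a probe}}a_gp_g$.
5. The round is *scored* unless $Y_1+\dots+Y_i<-k\ell/100$ for some $i<j$. In a scored round, add $a_g(c_v-p_g)/(1-p_g^2)$ to the score of each eligible target in each probe group $g$.
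6. Make a target permanently ineligible once its score reaches $z=10\sqrt{\ell/\gamma}$.

Each score increment has magnitude at most 10. Let $Y^*$ be the sum of $Y_j$ over the scored rounds. We derive incompatible bounds on $\mathbb EY^*$.

*A small sample makes $\mathbb EY^*$ small.* In round $j$, condition on the sample, the scheme's coins, the pad entries and client draws of earlier rounds, and the products $c_vs_{j,v}$ of all unexposed targets. These products are uniform whatever is drawn in Steps 1 and 2, so the conditioning does not change the law of those draws. Eligibility is now fixed, as is whether the round is scored. Moreover, $S_j$ depends only on the signs $c_v$ of the eligible exposed targets.

For an unexposed target, $c_v$ is therefore independent of $a_g$ given $p_g$, so its score is a martingale. By Kolmogorov's inequality, it becomes ineligible with probability at most $100\ell/z^2=\gamma$. Let $U$ be the number of targets that ever become ineligible. For small $c$, (5) gives

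$$\mathbb EU\le\gamma kN+\mathbb E|\mathcal E|\le2\gamma kN.\tag{6}$$

Under the same conditioning, let $G(p)=\mathbb E[a_g\mid p_g=p]$. This polynomial does not depend on whether $g$ is a probe. Differentiating the product of the probabilities $(1+c_vp)/2$ gives

$$G'(p)=\mathbb E\Big[a_g\sum_v\frac{c_v-p}{1-p^2}\ \Big|\ p_g=p\Big],$$

where $v$ ranges over the eligible exposed targets of group $g$.

In a scored round, these targets thus gain total expected score $\gamma(G(0.9)-G(-0.9))/1.8$. The expected contribution of the group to $Y_j$ is $0.45(1-\gamma)(G(0.9)-G(-0.9))$. Summing over groups and rounds, the expected total final score of $\mathcal E$ equals $\gamma\,\mathbb EY^*/(0.81(1-\gamma))$. No score exceeds $z+10\le2z$. Hence, by (5),

$$\mathbb EY^*\le2z\,\mathbb E|\mathcal E|/\gamma\le480\,c\,\gamma^{-3/2}k\ell.\tag{7}$$

*Valid answers make $\mathbb EY^*$ large.* We now drop the conditioning. In round $j$, define the *nominal influence* of a source $u$ in group $g$ as

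$$\beta\,\big|\{v\text{ in group }g:\ c_v=s_{j,v},\ u\in C_v\}\big|\in[0,4].$$

It equals the influence that $u$ would have if all targets were eligible. Given $p_g$, it is $\beta$ times a binomial variable. Its mean is $1\pm p_g$ for $u=u_{g,j}^\pm$, and 1 for every other source.

Let $B_j$ count the sources whose nominal influence differs from this mean by more than $\gamma$. Hoeffding's inequality gives $\mathbb EB_j\le4k\ell e^{-\gamma^2N/8}\le\gamma k$, since $\ell\le N$ and $N$ is large. Let $P_j$ count the probes. A target has influence at most 1, so subadditivity gives

$$I(S_j)\le k+Y_j+P_j+\gamma k+4B_j.$$

Choosing in each group the source $u_{g,j}^\pm$ whose sign agrees with $p_g$ gives

$$OPT\ge1.9k-P_j-\gamma k-4B_j-\beta U.$$

So $I(S_j)\ge0.6\,OPT$ implies $Y_j\ge0.14k-\Delta_j$, where

$$\Delta_j=2(P_j+\gamma k+4B_j+\beta U).$$

By (6), $\mathbb E\Delta_j\le28\gamma k$. Markov's inequality then gives $\sum_j\Delta_j\le k\ell/100$ with probability at least $5/6$.

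With probability at least $1/2$, this bound holds and all answers are valid. In that event every round is scored and $Y^*\ge0.13k\ell$. In every event, Step 5 ensures that $Y^*\ge-k\ell/100-k\ge-0.02k\ell$. Thus $\mathbb EY^*\ge k\ell/20$, which contradicts (7) for small $c$. □

## 6. Conclusion

We determined the sampling cost of SIM when RR sets are drawn before the semantics arrive. For fixed workloads with $Q\le2^n$, the worst-case guarantee of the uniform strategy in [3] can be lowered by a factor of order $k$. At constant accuracy with ratio at least $0.6$, no choice of roots or selection rule lowers it further. Adaptive and universal workloads can require polynomially more RR sets, and our bounds locate both costs.

Three limitations remain. First, the bounds count RR sets and do not constrain methods that consult the activation probabilities at query time. Second, the factor $\varepsilon^{-2}$ is proved necessary only for ratio $1-\varepsilon$, not for ratio $1-1/e-\varepsilon$. Third, the scheme of Theorem 2 takes exponential time, and Theorem 4 uses correlated incoming edges. We leave open the adaptive cost under IC and linear threshold, and the adaptive cost for polynomial-time schemes.
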